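# A SHORT PROOF OF PĂUN'S BOUND FOR THE HYBRID METROPOLIS CHAIN

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of Păun's convergence bound for the hybrid Metropolis chain, with or without a final exact step. The constant and the assumptions are his: a positive target on a finite set, nested partitions into blocks of equal size, and his choice of proposals. The proof subtracts from the transition matrix a product that annihilates the vectors of zero sum, and then applies the triangle inequality. It also shows that, without the final step, the constant can be strictly lowered for every nonuniform target. We end with the cases of $\mathbb{S}_N$ and $\{0,1,\ldots,h\}^N$.

*AMS 2020 Subject Classification:* 60J10, 60J22, 65C05.

*Key words:* hybrid Metropolis chain, incidence matrix, minorization, ergodicity coefficient, convergence rate.

## 1. SUBTRACTION AND BLOCK SUMS

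The hybrid Metropolis chain was introduced by Păun in [7]. Its convergence rate is given there in Theorem 2.5 and, more generally, in Theorem 2.8, by means of the $G$ method and ergodicity coefficients. (See [6] for this method and [8] for the related $G^+$ method; the proofs are compared in Remark 2.3.) To prove both theorems we need one elementary inequality, which is established in this section.

Set $\langle m\rangle=\{1,2,\ldots,m\}$. Vectors are real row vectors, $\delta_i$ is the $i$th unit vector, and inequalities between matrices or vectors are entrywise. Set

$$v(K)=\sum_{i\in K}v_i,\qquad \|v\|_1=\sum_i|v_i|,\qquad \overline{\alpha}(P)=\frac12\max_{i,j}\|(\delta_i-\delta_j)P\|_1 .$$

The inequality is a form of Doeblin's classical argument ([1]; see, e.g., also the proof of Theorem 4.9 in [5]).

THEOREM 1.1. *Let $P$ be a stochastic matrix and let $A\le P$ be a matrix all of whose row sums are $1-a$. If $vA=0$, then $\|vP\|_1\le a\|v\|_1$.*

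*Proof.* Since $P-A\ge0$,

$$\|vP\|_1=\|v(P-A)\|_1\le\sum_i|v_i|\sum_j(P-A)_{ij}=a\|v\|_1.\quad\square$$

The next remark is not used later. It records that the principal matrix results of [7] also have a short proof.

*Remark* 1.2. Let $\Delta_l$ be a partition of $\langle m_l\rangle$, $l\in\langle n+1\rangle$, and let $P_l$ be a nonnegative $m_l\times m_{l+1}$ matrix, $l\in\langle n\rangle$. For $K\in\Delta_l$ and $U\in\Delta_{l+1}$, let $(L_l)_{KU}$ and $(M_l)_{KU}$ be the minimum and the maximum of $\sum_{j\in U}(P_l)_{ij}$ over $i\in K$. Write $v^\Delta=(v(K))_{K\in\Delta}$. For $v\ge0$, the identity

$$(vP_l)(U)=\sum_{K\in\Delta_l}\sum_{i\in K}v_i\sum_{j\in U}(P_l)_{ij}$$

gives $v^{\Delta_l}L_l\le(vP_l)^{\Delta_{l+1}}\le v^{\Delta_l}M_l$. Iterating from $v=\delta_i$, we get

$$\delta_i^{\Delta_1}L_1\cdots L_n\le(\delta_iP_1\cdots P_n)^{\Delta_{n+1}}\le\delta_i^{\Delta_1}M_1\cdots M_n .$$

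If $\Delta_1$ has one block and $\Delta_{n+1}$ consists of singletons, every row of $T=P_1\cdots P_n$ therefore lies between the vectors $L_1\cdots L_n$ and $M_1\cdots M_n$. So Dobrushin's coefficient $\alpha(T)=\min_{i,j}\sum_k\min(T_{ik},T_{jk})$ lies between their coordinate sums, which is [7, Theorem 1.8]. If $L_l=M_l$ for all $l$ (compare lumpability [3, Section 6.3]), the inequalities become equalities and give [7, Theorems 1.5 and 1.6].

## 2. THE HYBRID METROPOLIS CHAIN

Let $\pi$ be a positive probability distribution on a set $S$ with $r$ elements. Let $\Delta_1=(S),\Delta_2,\ldots,\Delta_{t+1}=(\{i\})_{i\in S}$ be partitions of $S$ such that each block of $\Delta_l$ is a union of $r_l\ge2$ blocks of $\Delta_{l+1}$. Thus $r=r_1r_2\cdots r_t$.

For $l\in\langle t\rangle$, let $B_l$ be a symmetric $(0,1)$-matrix on $S$ with ones on the diagonal. Suppose that, whenever $K\in\Delta_l$, $U\in\Delta_{l+1}$, and $U\subseteq K$,

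$$\sum_{j\in U}(B_l)_{ij}=\begin{cases}1&\text{if } i\in K,\\ 0&\text{if } i\notin K.\end{cases}\tag{2.1}$$

In particular, all row sums of $B_l$ are $r_l$.

This is the setting of [7, Section 2], with $B_l$ the incidence matrix of the proposal matrix $Q_l$. The condition on the partitions is (c1)–(c2) there, the symmetry and the diagonal come from (c3), and (2.1) is (C2) together with (c4). The positivity of $\pi$ is implicit there, since the ratios $\pi_j/\pi_i$ are used.

Following [7], set

$$f_l=\min_{(B_l)_{ij}=1}\frac{\pi_j}{\pi_i}\in(0,1],\qquad g_l=\frac1{f_l},\qquad x_l=\frac1{f_l+r_l-1}.$$

The proposal $Q_l$ agrees with $x_lB_l$ off the diagonal, so its Metropolis matrix is given by

$$(P_l)_{ij}=x_l(B_l)_{ij}\min\Big(1,\frac{\pi_j}{\pi_i}\Big)\ \text{ if } j\ne i,\qquad (P_l)_{ii}=1-\sum_{j\ne i}(P_l)_{ij}.$$

Fix $s\in\langle t\rangle$. The *final exact step* is the stochastic matrix $P^*$ that samples from $\pi$ conditioned on the current block of $\Delta_{s+1}$. That is,

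$$(vP^*)_j=v(U)\,\frac{\pi_j}{\pi(U)},\qquad\forall U\in\Delta_{s+1},\ \forall j\in U.\tag{2.2}$$

The *hybrid Metropolis chain* has transition matrix

$$P=P_1P_2\cdots P_sP^*.$$

For $s=t$, the matrix $P^*$ is the identity and $P=P_1P_2\cdots P_t$. Finally, set

$$a=1-\prod_{l=1}^s\frac{r_lf_l}{f_l+r_l-1}=1-\prod_{l=1}^s\frac{r_l}{1+(r_l-1)g_l}\in[0,1).$$

Since $r_1\cdots r_s=r/(r_{s+1}\cdots r_t)$, this is the constant of [7, Theorem 2.8] and, for $s=t$, that of [7, Theorem 2.5].

We now come to the main result.

THEOREM 2.1 ([7, Theorems 2.5 and 2.8]). *Let $P$ and $a$ be as above, let $p_0$ be any probability distribution on $S$, and let $p_n=p_0P^n$. Then*

(i) $\overline{\alpha}(P)\le a$;

(ii) $\|p_n-\pi\|_1\le2a^n$, $\forall n\ge0$;

(iii) *if $0<\varepsilon\le2$ and $a>0$, then $\|p_n-\pi\|_1\le\varepsilon$, $\forall n\ge\lceil(\ln\frac\varepsilon2)/\ln a\rceil$.*

*Proof.* We have $P_l\ge f_lx_lB_l$. Off the diagonal this follows from the definition of $f_l$, and on it $(P_l)_{ii}\ge1-(r_l-1)x_l=f_lx_l$. Multiplying these inequalities gives

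$$P\ge A:=(f_1x_1B_1)\cdots(f_sx_sB_s)P^*,$$

and all row sums of $A$ are $\prod_{l=1}^sf_lx_lr_l=1-a$.

By (2.1), for every vector $v$,

$$(vB_l)(U)=v(K)\quad\text{whenever } K\in\Delta_l,\ U\in\Delta_{l+1},\ U\subseteq K.\tag{2.3}$$

Hence $vB_1\cdots B_s$ has sum $v(S)$ on every block of $\Delta_{s+1}$. If $v(S)=0$, then $vA=0$ by (2.2). So Theorem 1.1 gives

$$\|vP\|_1\le a\|v\|_1\quad\text{whenever } v(S)=0.\tag{2.4}$$

(i) Take $v=\delta_i-\delta_j$ in (2.4).

(ii) For $i\ne j$, the expression $\pi_i(P_l)_{ij}=x_l(B_l)_{ij}\min(\pi_i,\pi_j)$ is symmetric in $i$ and $j$, so $\pi P_l=\pi$. Also $\pi P^*=\pi$ by (2.2). Thus $p_{n+1}-\pi=(p_n-\pi)P$. Apply (2.4) $n$ times, starting from $\|p_0-\pi\|_1\le2$.

(iii) For these $n$ we have $2a^n\le\varepsilon$. $\square$

*Remark* 2.2. (a) The proof works unchanged if $f_l$ is replaced throughout, including in $x_l$, by any smaller positive number. This variant is used in [7, Section 3].

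(b) The square brackets in part (iii) of the theorems of [7] must be read as rounding up. Indeed, take $r=2$, $t=s=1$, $\pi=(\frac23,\frac13)$, $p_0=\delta_2$, and $\varepsilon=1$. Then $a=\frac13$, and rounding down would give $n=0$, although $\|p_0-\pi\|_1=\frac43$.

*Remark* 2.3. (a) The proof in [7] develops a calculus of stable matrices (Theorems 1.5 and 1.6) and constructs auxiliary matrices entry by entry to bound $\alpha(P)$ (Theorem 1.8). It then invokes three facts about ergodicity coefficients: the identity $\overline\alpha=1-\alpha$, the contraction inequality, and submultiplicativity. None of these steps occurs in the proof of Theorem 2.1.

(b) The shortest other route known to us replaces Theorem 1.8 of [7] by Theorems 1.13 and 1.14 of [8], as is done for a different chain in [8, Application 1.16]. These bound a column of a product from below along a chosen sequence of sets. One then adds the column bounds to estimate $\alpha(P)$ and uses the three facts in (a). Our proof needs neither the column estimates nor those facts, because (i) and (ii) are both read directly from (2.4).

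(c) The ingredients are known. For $s=t$, the matrix $A/(1-a)$ is the hybrid chain for the uniform target, which samples exactly in one step. In [7, Remark 2.6(b)] this is deduced from the general bound (see also [6]). We reverse the order: the uniform case is immediate from (2.3), a very simple instance of the block-sum idea behind the $G$ method, and the general bound follows by subtraction. Minorization of a whole Metropolis sweep also appears in [2, Theorem 4], for component-wise independence samplers.

In [7, Remark 2.6(c)] it is left open whether the bound (ii) for $s=t$ is the best one. Enlarging $A$ shows that it is not, unless $\pi$ is uniform. The gain can be small, and we do not determine the optimal rate.

THEOREM 2.4. *In the setting of Theorem 2.1, suppose that $s=t$ and $\pi$ is not uniform. Then there is a largest index $l$ with $f_l<1$, and* (i) *and* (ii) *hold with $a$ replaced by*

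$$a'=a-\frac{(1-a)(g_l-1)}{r_1r_2\cdots r_l}<a.$$

*Proof.* If $\pi$ is constant on each block of $\Delta_{k+1}$ and $f_k=1$, then by (2.1) it is constant on each block of $\Delta_k$. Starting from the singletons, we see that $l$ exists and that $\pi$ is constant on each block of $\Delta_{l+1}$.

Choose $u,w$ with $(B_l)_{uw}=1$ and $\pi_w=f_l\pi_u$. Let $U,W\in\Delta_{l+1}$ be their blocks, which are distinct and lie in one block $K\in\Delta_l$. Every block of $\Delta_{l+1}$ inside $K$ contains a state $k$ with $(B_l)_{kw}=1$, and then $\pi_k\le\pi_w/f_l=\pi_u$. So $\pi$ takes its maximum over $K$ on $U$.

Let $j\in U$. By maximality, $(P_l)_{ij}=x_l(B_l)_{ij}$ for $i\ne j$. The move from $j$ into $W$ has probability $f_lx_l$, so

$$(P_l)_{jj}\ge1-(r_l-2)x_l-f_lx_l=x_l.$$

Thus $P_l\ge f_lx_lB_lD$, where $D$ is diagonal with entries $g_l$ on $U$ and $1$ elsewhere. The matrices $B_{l+1},\ldots,B_t$ vanish between distinct blocks of $\Delta_{l+1}$, so they commute with $D$. Therefore $P\ge AD$.

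By (2.3), every entry of $B_1\cdots B_t$ is $1$, so every entry of $A$ is $(1-a)/r$. The row sums of $AD$ are therefore

$$(1-a)\Big(1+(g_l-1)\frac{|U|}{r}\Big)=1-a'.$$

Since $vAD=0$ when $v(S)=0$, Theorem 1.1 gives (2.4) with $a'$ in place of $a$. Now (i) and (ii) follow as before. $\square$

## 3. SPECIAL CASES

We check (2.1) for the two state spaces treated in [7, Section 3] and identify the product that is subtracted in each case.

First, let $S=\mathbb{S}_N$ be the set of permutations of $\langle N\rangle$, $N\ge2$, and let $t=N-1$. Two permutations lie in the same block of $\Delta_{l+1}$ when they agree on $\langle l\rangle$. Set $(B_l)_{\sigma\tau}=1$ exactly when $\tau=\sigma\circ(l,m)$ for some $m$ with $l\le m\le N$, where $(l,l)$ is the identity. Such a $\tau$ agrees with $\sigma$ before position $l$, and $\tau(l)=\sigma(m)$ takes each remaining value once. So (2.1) holds with $r_l=N-l+1$, and Theorem 2.1 gives

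$$\|p_n-\pi\|_1\le2\left(1-\frac{N!}{(N-s)!}\prod_{l=1}^s\frac1{1+(N-l)g_l}\right)^n,\qquad\forall n\ge0.$$

Here the matrices $B_l/r_l$ are the steps of the Fisher–Yates shuffle (see, e.g., [4, Section 3.4.2]).

Second, let $S=\{0,1,\ldots,h\}^N$ with $h\ge1$ and $N=kt$. Divide the coordinates into $t$ consecutive groups of size $k$. Two states lie in the same block of $\Delta_{l+1}$ when they agree on the first $l$ groups. Set $(B_l)_{yz}=1$ exactly when $y$ and $z$ agree outside the $l$th group. Given $y$, each assignment to that group determines one such $z$. So (2.1) holds with $r_l=(1+h)^k$, and

$$\|p_n-\pi\|_1\le2\left(1-\prod_{l=1}^s\frac{(1+h)^k}{1+((1+h)^k-1)g_l}\right)^n,\qquad\forall n\ge0.$$

Here $B_l/r_l$ replaces the $l$th group by a uniformly random one.

In both cases the constant has a direct meaning. Step $l$ can be realized as a mixture that uses $B_l/r_l$ with probability $r_lf_lx_l$. With probability $1-a$ all $s$ steps do so, and the chain has then forgotten its starting state by the end of the sweep.
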